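\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\recv}{\mathtt{recvsched}}
\newcommand{\send}{\mathtt{sendsched}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof for the Polylogarithmic Time Construction of
  Round-optimal $n$-Block Broadcast Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short, self-contained proof of a theorem of Tr\"aff (2022)
  on fully connected, $1$-ported, bidirectional networks of $p$
  processors: $n$ blocks can be broadcast in the optimal
  $n-1+\ceiling{\log_2 p}$ rounds over a circulant graph, with send and
  receive schedules of length $\ceiling{\log_2 p}$ that each processor
  computes on its own in $O(\log^3 p)$ time and $O(\log p)$ space. The
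  graph and the schedule format are the original ones. Our schedules
  are defined by one greedy rule, and their correctness follows from one
  invariant, which gives the size and the largest element of the set of
  blocks that a processor holds. The same invariant cuts short the
  recursive evaluation of the rule, which yields the time bound. The
  gain is in simplicity; a faster, $O(\log p)$ time construction is
  known.
\end{abstract}

\section{Introduction}

We consider the following problem. One of $p$ fully connected
processors, the \emph{root}, holds $n$ blocks of data that are needed
by all the others. In a \emph{communication round}, each processor may
send one block and receive one block, possibly with two different
partners. Some block leaves the root no earlier than in the $n$th
round, and the number of its holders at most doubles per round, so for
$p\geq 2$ at least $n-1+\ceiling{\log_2 p}$ rounds are needed. We want
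to meet this bound with a \emph{circulant} pattern, where in each round
all processors send over the same distance modulo $p$. Such a pattern
looks alike from every root, and can therefore carry the $p$ concurrent
broadcasts of an allgather operation.

Hypercube algorithms meet the bound when $p$ is a power of
two~\cite{JohnssonHo89}. For arbitrary $p$, there are several optimal
algorithms that do not aim at a circulant
pattern~\cite{BarNoyKipnisSchieber00,Jia09,KwonChwa95}. Circulant
schedules were constructed by Tr\"aff and Ripke~\cite{TraffRipke08} in
$O(p\log^2 p)$ sequential time. The main theorem of
Tr\"aff~\cite{Traff22} states that a processor can find its own part of
such a schedule in $O(\log^3 p)$ time. The argument depends on counting
the different first blocks (baseblocks) received in a range of
processors, and the case analysis for this is only sketched. The
closest work to ours is the later paper~\cite{Traff24}, which points
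out that an adequate proof was missing and improves the time to
$O(\log p)$. It also counts baseblocks in ranges, and finds the receive
schedule by a backtracking search through sums of skips, deleting skips
from a list on the way. One must then show that the search finds enough
different blocks, and that each of them has reached the sending
neighbor in time.

The present paper proves the theorem of~\cite{Traff22} without ranges
of processors and without a search. A processor chooses among the blocks
that its neighbor has and that it lacks itself, so the chosen block is
new and available by definition. What is left is to show that there is
something to choose. Except in one boundary case, this follows by
comparing the maxima or the sizes of two sets
(Lemma~\ref{lem:invariant}). The algorithm is the defining recurrence
with one early exit.

The framework is not ours. Skips, baseblocks, phases and dummy rounds
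are from~\cite{TraffRipke08,Traff22}. The preference for the largest
candidate block and the derivation of send from receive schedules appear
in~\cite{Traff22}. Our digits are the canonical skip sequences
of~\cite{Traff24}, which also uses an extra index for the root and for
the arrival of the baseblock. What we add is the capped
rule~\eqref{eq:rule}, its invariant, and the analysis of the recursion.

\section{The Schedule Computation}

Let $p\geq 2$ and $q=\ceiling{\log_2 p}$. The processors are
$0,\ldots,p-1$, numbered cyclically from the root $0$. We count
elementary operations on words of $O(\log p)$ bits. The \emph{skips}
are $s_q=p$ and $s_k=\ceiling{s_{k+1}/2}$ for $0\leq k<q$, so that
\begin{equation}
  \label{eq:skips}
  2s_k-1\leq s_{k+1}\leq 2s_k
  \qquad\text{and}\qquad 2^{k-1}<s_k\leq 2^k .
\end{equation}
In particular, the skips increase strictly from $s_0=1$, $s_1=2$.
Communication proceeds in \emph{phases} of $q$ rounds. In round $k$ of
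a phase, $0\leq k<q$, processor $r$ sends to $(r+s_k)\bmod p$ and
receives from its \emph{from-processor} $(r-s_k)\bmod p$.

We write each rank $r$ greedily as a sum of skips. Put $r_q=r$ and go
through $k=q-1,\ldots,0$. If $r_{k+1}\geq s_k$, call $k$ a \emph{digit}
of $r$ and put $r_k=r_{k+1}-s_k$; otherwise put $r_k=r_{k+1}$. A
subscript on a rank always denotes such a remainder.
By~\eqref{eq:skips}, $0\leq r_k<s_k$, so the process ends with $r_0=0$.
In addition, we declare $q$ to be a digit of every rank. Let
\[
  e_k(r)=\text{the smallest digit of $r$ that is at least $k$},
\]
and call $b(r)=e_0(r)$ the \emph{baseblock} of $r$. Only the root has
$b(r)=q$. Going down from index $j$, some skip with index at least $k$
is subtracted exactly if $s_k$ fits into $r_j$. That is,
\begin{equation}
  \label{eq:fits}
  e_k(r)<j \iff r_j\geq s_k \qquad (0\leq k\leq j\leq q).
\end{equation}

\begin{lemma}
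  \label{lem:from}
  Let $0\leq k<q$, $f=(r-s_k)\bmod p$ and $e=e_{k+1}(r)$. If $k$ is a
  digit of $r$, the digits of $f$ are those of $r$ without $k$.
  Otherwise, $f_e=s_e-s_k+r_k$.
\end{lemma}
\begin{proof}
  If $r_j\geq s_k$, subtracting $s_k$ from $r$ lowers $r_q,\ldots,r_j$
  by $s_k$ and leaves the digits from $j$ upwards unchanged. When $k$
  is a digit, take $j=k+1$. Then $f_{k+1}=r_k<s_k$, so $k$ is not a
  digit of $f$, and $f_k=r_k$ gives the same lower digits. When $k$ is
  not a digit, $r_e=r_k<s_k$. For $e=q$ this gives $f=p-s_k+r_k$. For
  $e<q$, take $j=e+1$. Then $f_{e+1}=s_e+r_k-s_k<s_e$, and hence
  $f_e=f_{e+1}$.
\end{proof}

The blocks handled in a phase are named by the \emph{colors}
$0,\ldots,q$. A color $c<q$ will stand for the block that the root
issued in round $c$ of the preceding phase, and color $q$ for the one
block of the current phase that a processor gets. The set $H_k(r)$ of
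colors held by $r$ before round $k$ is defined, for all ranks including
the root, by $H_0(r)=\{b(r)\}$ and $H_{k+1}(r)=H_k(r)\cup\{c_k(r)\}$,
where
\begin{equation}
  \label{eq:rule}
  c_k(r)=\max\{c\in H_k(f)\setminus H_k(r) : c\leq e_{k+1}(r)\},
  \qquad f=(r-s_k)\bmod p .
\end{equation}
In words, a processor takes the largest new color on offer that does
not exceed its next digit.

\begin{lemma}
  \label{lem:invariant}
  The set in~\eqref{eq:rule} is never empty. For every $r$ and
  $0\leq k\leq q$, the set $H_k(r)$ has $k+1$ elements, the largest of
  which is $e_k(r)$.
\end{lemma}
\begin{proof}
  We use induction on $k$, for all ranks at once; $k=0$ is clear.
  Assume the statement on the sets up to index $k<q$, and let $f$ and
  $e$ be as in Lemma~\ref{lem:from}.

  If $k$ is a digit of $r$, then $\max H_k(r)=k$, while
  $\max H_k(f)=e_k(f)=e>k$ by Lemma~\ref{lem:from}. The rule picks $e$,
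  as required.

  If $k$ is not a digit of $r$, then $\max H_k(r)=e$ already, and the
  rule cannot raise the maximum. It suffices to find a color below $e$
  in $H_k(f)\setminus H_k(r)$. If $f_e\geq s_k$, then $e_k(f)<e$
  by~\eqref{eq:fits}. So $f$ holds $k+1$ colors below $e$, while $r$
  holds only $k$, and we are done.

  There remains the boundary case $f_e<s_k$. Then equality holds
  throughout in
  \[
    f_e=s_e-s_k+r_k\geq s_{k+1}-s_k\geq s_k-1 .
  \]
  Thus $e=k+1$, $r_k=0$ and $s_{k+1}=2s_k-1$, and $k\geq 1$ because
  $s_1$ is even. Since $f_k=s_k-1\geq s_{k-1}$, the rank $f$ has digit
  $k-1$, and so $H_k(f)\supseteq H_{k-1}(f)=\{0,\ldots,k-1\}$ by
  induction. We show that $r$ lacks one of these colors. Let
  $g=(r-s_{k-1})\bmod p$ be its previous from-processor. As $r_k=0$,
  the index $k-1$ is not a digit of $r$, and Lemma~\ref{lem:from} gives
  \[
    g_{k+1}=s_{k+1}-s_{k-1}=s_k+(s_k-1-s_{k-1}),
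    \qquad\text{where } 0\leq s_k-1-s_{k-1}<s_{k-1}.
  \]
  So $k$ is a digit of $g$ and $k-1$ is not, whence
  $\max H_{k-1}(g)=k<e_k(r)$. By the rule, $r$ took color $k$ in round
  $k-1$, unless it had it before. Two of the $k+1$ elements of $H_k(r)$
  are therefore $k$ and $k+1$, and one of $0,\ldots,k-1$ is missing.
\end{proof}

The schedules of processor $r$ are, for $0\leq k<q$,
\begin{equation}
  \label{eq:schedules}
  \recv_r[k]=
  \begin{cases}
    c_k(r)-q & \text{if } c_k(r)<q,\\
    b(r) & \text{if } c_k(r)=q,
  \end{cases}
  \qquad
  \send_r[k]=\recv_{(r+s_k)\bmod p}[k].
\end{equation}

Evaluating the rule by plain recursion would take about $2^{k+1}$ calls
for $H_k(r)$. However, Lemma~\ref{lem:invariant} forces
$H_j(r)=\{0,\ldots,j\}$ for every digit $j$ of $r$. Together with
$e_k(r)\in H_k(r)$, this shows that
\begin{equation}
  \label{eq:exit}
  H_k(r)=\{0,\ldots,k-1\}\cup\{e_k(r)\}
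  \quad\text{if $k=0$, or if $k$ or $k-1$ is a digit of $r$.}
\end{equation}
Algorithm~\ref{alg:held} is the plain recursion with~\eqref{eq:exit} as
an early exit. By the next lemma, its second recursive call takes this
exit for all but the smallest indices.

\begin{algorithm}
  \caption{Computing the set $H_k(r)$ for $0\leq r<p$ and
    $0\leq k\leq q$.}
  \label{alg:held}
  \begin{algorithmic}[1]
    \Function{held}{$r,k$}
    \If{$k=0$, or $k$ or $k-1$ is a digit of $r$}
    \State \Return $\{0,\ldots,k-1\}\cup\{e_k(r)\}$
    \EndIf
    \State $A\gets\Call{held}{r,k-1}$
    \State $B\gets\Call{held}{(r-s_{k-1})\bmod p,k-1}$
    \State \Return $A\cup\{\max\{c\in B\setminus A : c\leq e_k(r)\}\}$
    \EndFunction
  \end{algorithmic}
\end{algorithm}

\begin{lemma}
  \label{lem:exit}
  Let $\kappa=\ceiling{\log_2 q}+2$ and $\kappa\leq k<q$. If $k$ is not
  a digit of $r$, then $k$ or $k-1$ is a digit of $f=(r-s_k)\bmod p$.
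\end{lemma}
\begin{proof}
  With $e=e_{k+1}(r)$, Lemma~\ref{lem:from} gives $f_e-s_e\geq -s_k$.
  Each step down in the index loses at most one, since
  $f_j-s_j\geq f_{j+1}-2s_j\geq f_{j+1}-s_{j+1}-1$. There are at most
  $q-2$ steps from $e$ to $k+1$. By~\eqref{eq:skips} we have
  $s_{k+1}-s_k\geq s_k-1\geq 2s_{k-1}-2$ and $s_{k-1}>2^{k-2}\geq q$.
  Hence
  \[
    f_{k+1}\geq s_{k+1}-s_k-(q-2)\geq 2s_{k-1}-q\geq s_{k-1},
  \]
  and $e_{k-1}(f)<k+1$ by~\eqref{eq:fits}.
\end{proof}

Let $T(k)$ be the largest number of calls, over all $r$, in the
evaluation of $\textsc{held}(r,k)$. Trivially $T(k)<2^{k+1}$, and
$T(k+1)\leq T(k)+2$ for $k\geq\kappa$ by Lemma~\ref{lem:exit}. Thus
$T(k)<2^{\kappa+1}+2q<18q$ for all $k\leq q$. With the skips tabulated
and the sets kept as sorted lists, a call spends $O(q)$ steps on
scanning the digits of its rank and on the set operations. The color
$c_k(r)$, which is the only element of $H_{k+1}(r)\setminus H_k(r)$, is
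therefore found in $O(q^2)$ steps, and the $2q$ entries
in~\eqref{eq:schedules} in $O(q^3)$ steps.

As for space, the recursion has depth at most $q$. A waiting call keeps
$O(1)$ words, plus the set $A$ if it waits for its second recursive
call. By Lemma~\ref{lem:exit}, at most one call with index above
$\kappa$ is in the latter state at any time. The other stored sets take
$O(\kappa^2)=O(q)$ words in total.

This establishes the time and space bounds in the following theorem.
The proof is completed in Section~\ref{sec:bcast} by translating colors
back into blocks.

\begin{theorem}[Tr\"aff~\cite{Traff22}]
  \label{thm:main}
  Consider a fully connected, $1$-ported, bidirectional network of
  $p\geq 2$ processors, and let $q=\ceiling{\log_2 p}$. From $p$ and
  its rank relative to the root, each processor can compute a send and
  a receive schedule of $q$ entries each in $O(\log^3 p)$ time steps
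  and $O(\log p)$ words of space, without communication. For every
  $n\geq 1$, these schedules broadcast $n$ blocks in the optimal number
  of $n-1+q$ rounds over the circulant graph with skips
  $s_0,\ldots,s_{q-1}$.
\end{theorem}

\subsection{An example}

Table~\ref{tab:p9} shows the outcome for $p=9$. The boundary case of
Lemma~\ref{lem:invariant} occurs four times. For instance, processor
$3$ holds $\{1,2\}$ before round $1$ and is offered $\{0,4\}$ by
processor $1$. Since $e_2(3)=2$, it takes color $0$. The column of
processor $1$ differs from both schedules for $p=9$ listed
in~\cite{Traff22}, so the rule does not merely redescribe that
construction.

\begin{table}[ht]
  \centering
  \caption{Colors (left) and receive schedules (right) for $p=9$,
    $q=4$, with skips $1,2,3,5$. Boundary cases are in bold.}
  \label{tab:p9}
  \smallskip
  \begin{small}
  \begin{tabular}{l|ccccccccc|rrrrrrrrr}
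    \toprule
    $r$ & 0&1&2&3&4&5&6&7&8 & 0&1&2&3&4&5&6&7&8\\
    $b(r)$ & 4&0&1&2&0&3&0&1&2 & 4&0&1&2&0&3&0&1&2\\
    \midrule
    $k=0$ & 2&4&0&1&2&0&3&0&1
      & $-2$&0&$-4$&$-3$&$-2$&$-4$&$-1$&$-4$&$-3$\\
    $k=1$ & 1&2&4&\textbf{0}&1&2&2&3&\textbf{0}
      & $-3$&$-2$&1&$-4$&$-3$&$-2$&$-2$&$-1$&$-4$\\
    $k=2$ & 3&3&2&4&4&\textbf{1}&1&2&3
      & $-1$&$-1$&$-2$&2&0&$-3$&$-3$&$-2$&$-1$\\
    $k=3$ & \textbf{0}&1&3&3&3&4&4&4&4
      & $-4$&$-3$&$-1$&$-1$&$-1$&3&0&1&2\\
    \bottomrule
  \end{tabular}
  \end{small}
\end{table}

\subsection{The broadcast algorithm}
\label{sec:bcast}

The schedules are executed as in~\cite{Traff22}, and the induction over
phases follows~\cite{Traff24}. Choose integers $x$ and $J$ with
$0\leq x<q$ and $n-1+x=Jq$. For an integer $i$, let \emph{item} $i$ be
empty if $i<x$, and let it be block $\min(i-x,n-1)$ otherwise. The root
holds all items. Empty items count as held by everyone and are not
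transmitted. In round $k$ of phase $j=0,\ldots,J$, processor $r$ sends
item $jq+\send_r[k]$ and receives item $jq+\recv_r[k]$. Sender and
receiver agree on the item by~\eqref{eq:schedules}.

In phase $j$, a color $c<q$ thus stands for item $(j-1)q+c$, and color
$q$ at a processor $r\neq 0$ for item $jq+b(r)$. We claim that after
$k$ rounds of phase $j$, every $r\neq 0$ holds all items below $(j-1)q$
and the items for the colors in $H_k(r)$. For $j=k=0$, all of these are
empty.

For the claim to survive round $k$, the from-processor $f$ of each $r$
must hold the item that $r$ expects. This is clear if $f=0$. Otherwise
$f$ holds its item for the color $c_k(r)\in H_k(f)$, which is the right
one if $c_k(r)<q$. If $c_k(r)=q$, then $e_k(r)<q=e_{k+1}(r)$ by
Lemma~\ref{lem:invariant}, so $k$ is the largest digit of $r$ below
$q$. By Lemma~\ref{lem:from}, $f$ has the other digits of $r$. As
$f\neq 0$, it follows that $b(f)=b(r)$, and the item is again the right
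one.

At the end of phase $j$ we have $H_q(r)=\{0,\ldots,q\}$. So $r$ holds
all items below $jq$ and item $jq+b(r)$, which is the claim for the
start of the next phase. After phase $J$, the items below $Jq$ supply
blocks $0,\ldots,n-2$, and item $Jq+b(r)$ is block $n-1$.

Finally, we just saw that $c_k(r)=q$ only if $k$ is a digit of $r$, in
which case $b(r)\leq k$. Hence $\recv_r[k]\leq k$ always. The first $x$
rounds therefore carry only empty items and are omitted. This leaves
$(J+1)q-x=n-1+q$ rounds and proves Theorem~\ref{thm:main}.\qed

\section{Open Problems}

Algorithm~\ref{alg:held} recomputes digits in every call, and we start
it afresh for every schedule entry. Can rule~\eqref{eq:rule} be
evaluated within the $O(\log p)$ bound of~\cite{Traff24}, for both
schedules, with a proof as short as the present one? It would also be
interesting to know for which other skip sequences the rule never gets
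stuck.

\section{Summary}

We reproved that round-optimal, circulant broadcast schedules for fully
connected, $1$-ported, bidirectional networks can be computed in
$O(\log^3 p)$ time and $O(\log p)$ space per processor. Both the
existence of the schedules and their fast computation come from the
fact that before round $k$ a processor holds $k+1$ colors, the largest
of which is its first digit from $k$ upwards. Since graph and schedule
format are unchanged, the schedules can be used in the broadcast and
irregular allgather algorithms of~\cite{Traff22}. The latter needs the
schedules of all processors. Applying~\eqref{eq:rule} round by round
produces them in $O(p\log^2 p)$ steps, which is the bound stated there.

\end{document}
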